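# Stein Orbit Sampling: Optimal Gradient Complexity in Kernel Stein Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradient queries are needed to approximate an unnormalized density in kernel Stein discrepancy (KSD). Our algorithm builds a vector field from the points chosen so far, picks a random point on an orbit of this field, and queries one stochastic gradient there. After $n$ queries, its $n$ equally weighted points have KSD $O(n^{-1/2})$, the rate of independent draws from the target. It runs in polynomial time and needs only a growth condition on the score, with no log-concavity, Lipschitz gradient or mixing assumption. We prove a matching lower bound for all randomized algorithms and output measures, which holds even for exact gradients and strongly log-concave targets. For the inverse multiquadric kernel in high dimension $d$, with noise variance $\sigma^2$, reaching KSD $\varepsilon$ therefore takes $\Theta((d+\sigma^2)/\varepsilon^2)$ queries. The best bounds known for Stein variational gradient descent and its variants are of order $\varepsilon^{-6}$.

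## 1 Introduction

Probabilistic inference often requires a finite set of points that represents a density $\pi\propto e^{-V}$ on $\mathbb R^d$. The expensive operation is usually the evaluation of $\nabla V$, which may require a pass over a data set or a numerical simulation. A standard measure of the quality of the points is the kernel Stein discrepancy (Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017). Independent draws from $\pi$ reach KSD $\varepsilon$ with $O(\varepsilon^{-2})$ points, but such draws are generally hard to obtain.

One family of methods selects points greedily. Stein points (Chen et al., 2018) nearly attain the rate of independent draws, but each point requires the approximate solution of a global non-convex optimization problem. Stein point MCMC (Chen et al., 2019) and Stein thinning (Riabiz et al., 2022) take their candidates from a Markov chain. Their guarantees depend on its ergodicity constants, which can be exponentially large for multimodal targets.

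Stein variational gradient descent (SVGD; Liu and Wang, 2016) admits guarantees that involve neither global optimization nor mixing. Shi and Mackey (2023) gave the first finite-particle rate. Das and Nagaraj (2023) studied the number of gradient evaluations needed to reach KSD $\varepsilon$ and obtained $O(d^4/\varepsilon^{12})$ for a variant of SVGD. Their bound becomes $O(d^2/\varepsilon^6)$ if repeated evaluations are cached. Banerjee et al. (2025) proved the rate $N^{-1/2}$ for SVGD with $N$ particles. Liu et al. (2026) recently obtained this rate with $N^2$ iterations under weaker assumptions, which again amounts to order $\varepsilon^{-6}$ evaluations. All of these results use exact, Lipschitz gradients.

The true query complexity has remained open. Can a polynomial-time algorithm match independent sampling with one gradient per point, without assuming that any chain mixes? Can an algorithm do better still, if it may output an arbitrary distribution?

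In this work we answer the first question positively and the second negatively in high dimension. Our algorithm rests on the observation that the next point need not minimize anything. It suffices that one Stein statistic be nearly non-positive on average. A random point on an orbit of a suitable vector field has this property for all admissible potentials at once, so it can be found without querying $V$.

Our analysis gives explicit constants. With exact gradients and a Gaussian target, the bound matches the mean squared KSD of independent sampling up to a factor $1+\delta$, for any $\delta>0$. The lower bound uses small random polynomial perturbations of a Gaussian. To our knowledge, it is the first query lower bound for this problem.

## 2 Background: Stein Discrepancy & Gradient Oracles

**Kernel Stein Discrepancy** The Stein operator of $\pi$ maps a vector field $\phi$ to the function
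$$\mathcal A\phi=\operatorname{div}\phi-\langle\nabla V,\phi\rangle ,$$
which has mean zero under $\pi$ for suitably integrable $\phi$. Let $k(x,y)=\Psi(x-y)$ be a positive definite kernel with $\Psi(0)=1$, and put $D=-\Delta\Psi(0)$. Let $\mathcal H$ be the space of vector fields whose coordinates lie in the RKHS of $k$, with the product norm $\|\cdot\|$. For $x,g\in\mathbb R^d$, the field
$$\xi(x,g)=\nabla_xk(x,\cdot)-g\,k(x,\cdot)\in\mathcal H$$
satisfies
$$\langle\phi,\xi(x,g)\rangle_{\mathcal H}=\operatorname{div}\phi(x)-\langle g,\phi(x)\rangle,\qquad \|\xi(x,g)\|^2=|g|^2+D. \tag{1}$$
For a probability measure $\mu$ with $\int|\nabla V|\,d\mu<\infty$,
$$\operatorname{KSD}(\mu)=\sup_{\|\phi\|\le1}\int\mathcal A\phi\,d\mu=\Big\|\int\xi(x,\nabla V(x))\,d\mu(x)\Big\|.$$
The empirical measure of $n$ independent draws from $\pi$ has mean squared KSD $(\mathbb E_\pi|\nabla V|^2+D)/n$.

**Gradient Oracles** An algorithm chooses query points $x_1,x_2,\dots$ adaptively, and may be randomized. At $x_t$ it receives a vector $g_t$ such that, conditionally on $x_t$ and the past,
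$$\mathbb E g_t=\nabla V(x_t),\qquad \mathbb E|g_t-\nabla V(x_t)|^2\le\sigma^2. \tag{2}$$
Exact gradients correspond to $\sigma=0$. The algorithm outputs a probability measure with finite first moment, which need not be supported on the queries.

## 3 Stein Orbit Sampling

We summarize the first $t$ queries by the vector field
$$U_t=\sum_{i\le t}\xi(x_i,g_i),\qquad U_0=0 .$$
With exact gradients, $\|U_t\|/t$ is the KSD of $\mu_t=\frac1t\sum_{i\le t}\delta_{x_i}$. We therefore want $\|U_t\|^2$ to grow at most linearly.

Suppose that $|\nabla V(x)|^2\le L\langle x,\nabla V(x)\rangle+B$ for known constants $L>0$ and $B\ge0$. Define
$$M^2=Ld+B+D+\sigma^2,\qquad F_t(y)=U_t(y)-\tfrac L2\,y .$$
The Stein operator maps the identity field to $d-\langle x,\nabla V(x)\rangle$. Hence (1) and (2) give
$$
\begin{aligned}
\mathbb E\big[\|U_{t+1}\|^2\,\big|\,\text{past},\,x_{t+1}=x\big]-\|U_t\|^2
&\le 2\mathcal AU_t(x)+|\nabla V(x)|^2+\sigma^2+D\\
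&\le 2\mathcal AF_t(x)+M^2 .
\end{aligned}\tag{3}
$$

It remains to find a random point at which $\mathcal AF_t$ has a nearly non-positive mean. Consider the flow $\dot y=F_t(y)$, started uniformly in a ball. Its orbits are bounded, because $U_t$ is bounded. Along an orbit,
$$\mathcal AF_t=\underbrace{\operatorname{div}F_t}_{\text{rate of change of log-volume}}-\underbrace{\langle\nabla V,F_t\rangle}_{\text{rate of change of }V}.$$
The second term has time average tending to zero, whatever $V$ is. The first cannot have a positive long-run mean, because volume cannot grow indefinitely inside a bounded set.

**Practical Algorithm** Fix $\delta\in(0,1]$, and let $\beta$ be the kernel constant in Assumption 4.1. Given a field $U$ and a number $u\ge M$, the routine $\mathrm{Orbit}(U,u)$ sets $F(y)=U(y)-\frac L2y$ and
$$\Lambda=\beta u+\tfrac L2\sqrt d,\qquad \eta=\frac{\delta M^2}{12\Lambda(\Lambda+2u^2)},\qquad m=\Big\lceil\frac{4\,(12+\log(u/M))}{\delta L\eta}\Big\rceil . \tag{4}$$
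It independently draws $y_0$ uniformly from the centered ball of radius $2M/L$, $I$ uniformly from $\{0,\dots,m-1\}$, and $s$ uniformly from $[0,1]$. It then computes
$$y_{i+1}=y_i+\eta F(y_i),\qquad X=y_I+s\eta F(y_I),$$
and returns $X$. The routine makes no oracle queries. *Stein orbit sampling* is the iteration
$$x_{t+1}=\mathrm{Orbit}\big(U_t,\max\{\|U_t\|,M\}\big),\qquad U_{t+1}=U_t+\xi(x_{t+1},g_{t+1}). \tag{5}$$
The norm $\|U_t\|$ is updated exactly using (1).

**Remark** Driving a single particle by the Stein field of earlier samples is due to Ye et al. (2020). They add this field, averaged over a window, to Langevin dynamics and prove convergence for strongly convex potentials in a joint mean-field and small-step limit. The virtual particles of Das and Nagaraj (2023) are also moved by fields of earlier particles. In (5) the field is an unnormalized sum, it is frozen while the orbit is computed, and the potential is evaluated only at the point returned.

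**Remark** Inequality (3) is an approachability argument in the sense of Blackwell (1956). Averaging along an orbit so that a sum telescopes is the "expected fixed point" technique of Zhang et al. (2024), used for non-concave utilities by Cai et al. (2024). Evaluating a gradient at a random point of a segment, to avoid smoothness assumptions, is used by Cutkosky et al. (2023). The sign of the averaged divergence is a finite-time form of the positivity of entropy production (Ruelle, 1996).

**Remark** One could instead draw $O(\varepsilon^{-2})$ independent points from a sampler with a Fisher information guarantee. With averaged Langevin dynamics, each point costs order $\varepsilon^{-4}$ queries (Balasubramanian et al., 2022). Even a cost of $\varepsilon^{-2}$ per point would leave a total of $\varepsilon^{-4}$.

**An Illustrative Example** Take the planar field $F(y)=(1-|y|^2)y+y^\perp$, where $y^\perp$ is $y$ rotated by a right angle. Its only zero is the origin, where $\mathcal AF=2$ for every $V$. At any other point, some choice of $\nabla V$ makes $\mathcal AF$ positive. So no single point works for all potentials. However, every nonzero orbit approaches the unit circle. There $\operatorname{div}F=-2$, and $\langle\nabla V,F\rangle$ integrates to zero over one turn. The orbit average of $\mathcal AF$ is therefore $-2$ for every $V$.

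## 4 Theoretical Analysis of Stein Orbit Sampling

We determine the query complexity in three steps.

1. We show that the discretized orbit nearly gives $\mathcal AF$ a non-positive mean.
2. We combine this with (3) to bound the KSD and the running time.
3. We construct targets on which every algorithm needs as many queries, up to a constant.

**Notations** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. A $C^1$ vector field $U$ is *$u$-regular* if
$$\sup|U|\le u,\qquad \sup\|\nabla U\|_F\le\beta u,\qquad \operatorname{Lip}(\operatorname{div}U)\le\beta^2u .$$

### 4.1 Assumptions

**Assumption 4.1 (Kernel).** $\Psi(x)=\mathbb E\cos\langle\omega,x\rangle$ for a symmetric random vector $\omega$ with $\beta^4:=\mathbb E|\omega|^4<\infty$.

**Assumption 4.2 (Growth).** $V$ is locally Lipschitz, and $|\nabla V(x)|^2\le L\langle x,\nabla V(x)\rangle+B$ for almost every $x$.

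**Remark** Assumption 4.1 covers the Gaussian and inverse multiquadric kernels. Assumption 4.2 is equivalent to $|\nabla V(x)-\frac L2x|^2\le\frac{L^2}4|x|^2+B$. It holds in each of the following cases.

- $V$ is convex and $L$-smooth with minimizer $0$. Then $B=0$, by co-coercivity.
- $V=\frac\lambda2|x|^2+V_1$, where $V_1$ is any $b$-Lipschitz function. Then $L=2\lambda$ and $B=b^2$. With $\lambda=1$, this includes all mixtures of identity-covariance Gaussians whose means have norm at most $b$.
- $V$ is dissipative with a linearly growing gradient: $\langle x,\nabla V\rangle\ge a|x|^2-b$ and $|\nabla V|^2\le a'|x|^2+b'$. Then $L=a'/a$ and $B=b'+a'b/a$.

### 4.2 Main Theorems

The proofs are in Appendix A. We begin with the guarantee for one point.

**Theorem 4.1 (Selection without Queries).** Let $U$ be $u$-regular with $u\ge M$, and let $F(y)=U(y)-\frac L2y$. The output $X$ of $\mathrm{Orbit}(U,u)$ is bounded and has a density. For every $V$ satisfying Assumption 4.2,
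$$\mathbb E\,\mathcal AF(X)\le\delta M^2/2 .$$

**Theorem 4.2 (Upper Bound).** Under Assumptions 4.1 and 4.2, iteration (5) satisfies, for every $n\ge1$,
$$\big(\mathbb E\operatorname{KSD}^2(\mu_n)\big)^{1/2}\le\frac{\sqrt{1+\delta}\,M+\sigma}{\sqrt n},$$
and $\operatorname{KSD}(\mu_n)\to0$ almost surely. For $p\in(0,1)$, with probability at least $1-p$, the first $n$ points are computed with
$$O\Big(\delta^{-2}\big(\beta^2M^2/L^2+\sqrt d\big)\,n^2(n/p)^{3/2}\log(2n/p)\Big)$$
evaluations of $(\Psi,\nabla\Psi,\Delta\Psi)$ and operations on vectors in $\mathbb R^d$.

For $\pi=\mathcal N(0,L^{-1}\mathrm I)$ and $\sigma=0$, the bound on the mean square is $(1+\delta)(Ld+D)/n$. Independent sampling gives exactly $(Ld+D)/n$.

For the lower bound, we use the inverse multiquadric kernel with bandwidth of the order of the typical distance between samples:
$$k(x,y)=\big(1+|x-y|^2/d\big)^{-1/2}. \tag{6}$$
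It has $D=1$ and $\beta^4\le9$. Let $\mathcal C_d$ be the class of smooth potentials with $\nabla V(0)=0$ and $\frac12\mathrm I\preceq\nabla^2V\preceq\frac32\mathrm I$.

**Theorem 4.3 (Lower Bound).** For every $\gamma>0$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $d^{-\gamma}\le\varepsilon\le c$ and $\sigma\ge0$. Use the kernel (6), and let the oracle add independent $\mathcal N(0,\sigma^2\mathrm I/d)$ noise. For every algorithm making at most $c(d+\sigma^2)/\varepsilon^2$ queries, there is $V\in\mathcal C_d$ on which its output $\mu$ satisfies
$$\mathbb P\big(\operatorname{KSD}(\mu)\le\varepsilon\big)\le2e^{-d/25}.$$
If $\sigma^2\le d$, this holds even when each query also reveals $V(x_t)$ exactly.

**Corollary 4.1 (Query Complexity).** In the setting of Theorem 4.3, the number of queries needed to reach KSD $\varepsilon$ with probability $2/3$ on all of $\mathcal C_d$ is
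$$\Theta\big((d+\sigma^2)/\varepsilon^2\big),$$
with constants depending only on $\gamma$. The same holds for the larger class of all potentials satisfying Assumption 4.2 with $L=2$ and $B=d$. In both cases the upper bound is attained in polynomial time.

**Remark** The larger class contains non-smooth and multimodal targets, yet it needs no more queries. This is consistent with the hardness of non-log-concave sampling, because at a fixed accuracy KSD can be insensitive to the weights of well-separated modes (Wenliang and Kanagawa, 2020). Whenever KSD controls weak convergence, Theorem 4.2 also gives $\mu_n\Rightarrow\pi$ almost surely. This is the case for the kernel (6) and distantly dissipative targets with Lipschitz score (Gorham and Mackey, 2017).

**Remark** The proof of Theorem 4.3 hides $d$ Gaussian parameters behind a sum of squares that vanishes at all the queries. Such fooling functions are classical in cubature, and Vybíral (2020) used a related rank argument for quadrature with squared kernels. The additional difficulty here is that KSD sees $\nabla V$ only on the support of $\mu$, which the algorithm chooses. We must therefore show that a measure with small KSD cannot concentrate where the gradient is known. The term $\sigma^2/\varepsilon^2$ is a statistical obstruction, as in the total variation lower bounds of Chatterji et al. (2022).

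## 5 Extension to General Stein Discrepancies

Theorem 4.1 uses only the regularity of the field, so the method extends beyond kernels. Let $\phi_1,\dots,\phi_K$, with $K\ge3$, be $1$-regular fields with $|\operatorname{div}\phi_i|^2\le D$. In this section $\beta$ and $D$ are any constants for which these bounds hold.

Put $p=2\log K$, $\kappa=2e(p-1)$ and $J=\nabla\frac12\|\cdot\|_p^2$. We maintain a vector $a_t\in\mathbb R^K$ and a field $U_t$, defined by
$$a_{t,i}=\sum_{l\le t}\big(\operatorname{div}\phi_i(x_l)-\langle g_l,\phi_i(x_l)\rangle\big),\qquad U_t=\frac1\kappa\sum_{i\le K}J(a_t)_i\,\phi_i .$$
The next point is $x_{t+1}=\mathrm{Orbit}(U_t,\max\{\|J(a_t)\|_1/\kappa,M\})$, with $\delta=1$.

**Theorem 5.1 (Finite Families).** Under Assumption 4.2, for every $n\ge1$,
$$\Big(\mathbb E\max_{i\le K}\Big|\int\mathcal A\phi_i\,d\mu_n\Big|^2\Big)^{1/2}\le7M\sqrt{\frac{\log K}{n}} .$$

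## 6 Conclusion

One stochastic gradient per point suffices to match the KSD rate of independent sampling, in polynomial time and without mixing assumptions. For the inverse multiquadric kernel, no algorithm can save more than a constant factor in queries when $1/\varepsilon$ is polynomial in the dimension. Our lower bound does not address other kernels, or fixed dimension with $\varepsilon\to0$. The $\widetilde O(n^{7/2})$ kernel evaluations come from a simple Euler scheme, and reducing this cost is a natural next step.

## References

- K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. COLT, 2022.
- S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. ICLR, 2025.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.
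- Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, W. Zheng. On tractable Φ-equilibria in non-concave games. NeurIPS, 2024.
- N. Chatterji, P. Bartlett, P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. Bernoulli, 2022.
- W. Y. Chen, L. Mackey, J. Gorham, F.-X. Briol, C. Oates. Stein points. ICML, 2018.
- W. Y. Chen, A. Barp, F.-X. Briol, J. Gorham, M. Girolami, L. Mackey, C. Oates. Stein point Markov chain Monte Carlo. ICML, 2019.
- K. Chwialkowski, H. Strathmann, A. Gretton. A kernel test of goodness of fit. ICML, 2016.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. ICML, 2023.
- A. Das, D. Nagaraj. Provably fast finite particle variants of SVGD via virtual particle stochastic approximation. NeurIPS, 2023.
- L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. Amer. Math. Monthly, 2010.
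- J. Gorham, L. Mackey. Measuring sample quality with kernels. ICML, 2017.
- Q. Liu, J. Lee, M. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. ICML, 2016.
- Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.
- Z. Liu, S. Ghosh, Y. Lu, T. Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400, 2026.
- M. Riabiz, W. Y. Chen, J. Cockayne, P. Swietach, S. Niederer, L. Mackey, C. Oates. Optimal thinning of MCMC output. JRSS B, 2022.
- D. Ruelle. Positivity of entropy production in nonequilibrium statistical mechanics. J. Stat. Phys., 1996.
- J. Shi, L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. NeurIPS, 2023.
- I. Steinwart, A. Christmann. Support Vector Machines. Springer, 2008.
- J. Vybíral. A variant of Schur's product theorem and its applications. Adv. Math., 2020.
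- L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv preprint, 2020.
- M. Ye, T. Ren, Q. Liu. Stein self-repulsive dynamics: benefits from past samples. NeurIPS, 2020.
- B. H. Zhang, I. Anagnostides, G. Farina, T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. NeurIPS, 2024.

## Appendix A: Detailed Analysis

### A.1 Additional Notation

$\mathbb B(r)$ is the closed ball of radius $r$ centered at $0$. For a tensor $T$ of order $l+1$, $T[z^{\otimes l}]\in\mathbb R^d$ is the contraction of its last $l$ indices with $z$. Its injective norm $\|T\|_{\rm inj}$ is the supremum of $|\langle T,v_0\otimes\dots\otimes v_l\rangle|$ over unit vectors.

In Lemmas A.3 and A.4 and in the proof of Theorem 4.3, the kernel is (6) and we write $z=x/\sqrt d$. An integer $j\ge1$ is fixed, and $C$ denotes constants that depend only on $j$. We use the functions
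$$W(z)=\int_1^2e^{-s|z|^2/2}\,ds,\qquad \psi(t)=\int_0^1e^{-st/2}\,ds-\sqrt e\int_1^2e^{-st/2}\,ds .$$

### A.2 Technical Lemmas

**Lemma A.1 (Kernel Fields).** Under Assumption 4.1, the identities (1) hold, and every $U\in\mathcal H$ is $\|U\|$-regular.

**Lemma A.2 (Growth).** Suppose Assumption 4.2 holds. Let $u\ge M$, $r=2M/L$ and $R=2u/L$. Then $|\nabla V|\le3u$ almost everywhere on $\mathbb B(R)$. Moreover, for all $y\in\mathbb B(r)$ and $y'\in\mathbb B(R)$,
$$V(y)-V(y')\le\big(12M^2+B\log(u/M)\big)/L .$$

**Lemma A.3 (Test Fields).** Let $V$ be $C^1$ with a gradient of at most linear growth, and let $\mu$ have a finite first moment.

(a) If $T$ has order $l+1\le2j$ and $\phi(x)=W(z)T[z^{\otimes l}]$, then $|\int\mathcal A\phi\,d\mu|\le C\|T\|_F\operatorname{KSD}(\mu)$.

(b) If $\phi(x)=\psi(|z|^2)z$, then $|\int\mathcal A\phi\,d\mu|\le C\sqrt d\operatorname{KSD}(\mu)$.

**Lemma A.4 (Small KSD Forces Spread).** In the setting of Lemma A.3, suppose that $\sup_x|\nabla V(x)-x|\le\alpha\sqrt d$ and $\operatorname{KSD}(\mu)\le\varepsilon$.

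(a) $\mu\big(|z|^2\notin[\frac12,2]\big)\le C(\varepsilon+\alpha+1/d)$.

(b) For every orthogonal projection $\Pi$ on $(\mathbb R^d)^{\otimes j}$ of rank at most $N$,
$$\int W(z)\,|\Pi z^{\otimes j}|^2\,d\mu\le C\Big(\varepsilon\sqrt{N/d}+\alpha+1/d+\sqrt{N/d^j}\Big).$$

**Lemma A.5 (Adaptive Gaussian Observations).** Let $\Gamma$ be a standard Gaussian vector. An algorithm observes $A_1\Gamma,\dots,A_n\Gamma$, where each linear map $A_t$ is determined by the earlier observations and an independent random seed. Call the seed and the observations the *transcript*. Conditionally on the transcript, $\Gamma$ is the sum of a fixed vector orthogonal to $\bigcap_t\ker A_t$ and a standard Gaussian vector in $\bigcap_t\ker A_t$.

### A.3 Proof of Main Theorems

#### A.3.1 Proof of Theorem 4.1

Let $r=2M/L$, $R=2u/L$ and $S(y)=y+\eta F(y)$. Regularity gives $\|\nabla F\|_F\le\Lambda$. Since $u\ge M$, (4) gives $\eta\Lambda\le1/24$. Thus $y\mapsto y+s\eta F(y)$ is an orientation-preserving $C^1$ diffeomorphism of $\mathbb R^d$ for each $s\in[0,1]$. It follows that $y_i+s\eta F(y_i)$ has a density for each fixed $i$ and $s$, and so does $X$.

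If $|y|\le R$, then $|S(y)|\le(1-\eta L/2)R+\eta u=R$. Hence all the $y_i$, and $X$, lie in $\mathbb B(R)$. On this ball $|F|\le2u$, so
$$|X-y_I|\le2\eta u. \tag{7}$$

**Bounding the divergence.** If $\|A\|_F\le\frac12$, the power series of the logarithm gives
$$|\log\det(\mathrm I+A)-\operatorname{tr}A|\le\sum_{l\ge2}\|A\|_F^l/l\le\|A\|_F^2 .$$
Apply this to $A=\eta\nabla F(y_i)$ and sum over $i$. By the chain rule,
$$\eta\sum_{i<m}\operatorname{div}F(y_i)\le\log\det\nabla S^m(y_0)+m\eta^2\Lambda^2 .$$
The iterate $S^m$ is injective and maps $\mathbb B(r)$ into $\mathbb B(R)$. Jensen's inequality and a change of variables give
$$\mathbb E\log\det\nabla S^m(y_0)\le\log\frac{\operatorname{vol}S^m(\mathbb B(r))}{\operatorname{vol}\mathbb B(r)}\le d\log(u/M).$$
By (7), $|\operatorname{div}F(X)-\operatorname{div}F(y_I)|\le2\eta\beta^2u^2\le2\eta\Lambda^2$. Therefore
$$\mathbb E\operatorname{div}F(X)\le\frac{d\log(u/M)}{m\eta}+3\eta\Lambda^2. \tag{8}$$

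**Bounding the potential term.** By Rademacher's and Fubini's theorems, for almost every $y_0$, the function $V$ is differentiable at $y_i+s\eta F(y_i)$ for almost every $s$. Its restriction to each segment is Lipschitz, so
$$V(y_{i+1})-V(y_i)=\eta\int_0^1\big\langle\nabla V(y_i+s\eta F(y_i)),F(y_i)\big\rangle\,ds .$$
Averaging over $i$ and using Lemma A.2,
$$-\mathbb E\langle\nabla V(X),F(y_I)\rangle=\frac{\mathbb E[V(y_0)-V(y_m)]}{m\eta}\le\frac{12M^2+B\log(u/M)}{Lm\eta}. \tag{9}$$
By (7) and Lemma A.2, replacing $F(y_I)$ by $F(X)$ changes the left side by at most $3u\cdot\Lambda\cdot2\eta u$.

**Overall Bound.** Add (8) and (9), and use $Ld+B\le M^2$:
$$\mathbb E\,\mathcal AF(X)\le\frac{M^2(12+\log(u/M))}{Lm\eta}+3\eta\Lambda(\Lambda+2u^2).$$
By (4), each term is at most $\delta M^2/4$. ∎

#### A.3.2 Proof of Theorem 4.2

By Lemma A.1, Theorem 4.1 applies at each step, conditionally on the past. Since $x_{t+1}$ has a conditional density, the inequality of Assumption 4.2 holds there almost surely. Then (3) gives
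$$\mathbb E\big[\|U_{t+1}\|^2\mid\text{past}\big]\le\|U_t\|^2+(1+\delta)M^2. \tag{10}$$
Hence $\mathbb E\|U_n\|^2\le(1+\delta)nM^2$.

Let $Z_n=\sum_{t\le n}(g_t-\nabla V(x_t))\,k(x_t,\cdot)$. This is an $\mathcal H$-valued martingale with $\mathbb E\|Z_n\|^2\le n\sigma^2$, and
$$n\operatorname{KSD}(\mu_n)=\|U_n+Z_n\|.$$
Minkowski's inequality proves the first claim.

By (10), $\|U_t\|^2+2(n-t)M^2$ is a nonnegative supermartingale for $t\le n$. Its maximal inequality gives
$$\mathbb P\Big(\max_{t\le n}\|U_t\|^2>\lambda\Big)\le2nM^2/\lambda. \tag{11}$$
Doob's inequality gives the same bound for $Z_t$. Take $n=2^i$ and $\lambda=i^22^i$. The Borel–Cantelli lemma then shows that $\operatorname{KSD}(\mu_n)=O(n^{-1/2}\log n)$ almost surely.

For the running time, (11) shows that with probability at least $1-p$, each of the first $n$ calls has $w:=u/M\le\sqrt{2n/p}$. Put $\varrho=\beta M/L$, so that $\Lambda=L(\varrho w+\sqrt d/2)$. Since $L/M^2\le1/d$ and $w\ge1$,
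$$\frac{\Lambda(\Lambda+2u^2)}{LM^2}\le\frac{(\varrho w+\sqrt d/2)^2}{d}+2w^2(\varrho w+\sqrt d/2)=O\big((\varrho^2+\sqrt d)w^3\big).$$
Thus each call has
$$m=O\big(\delta^{-2}(\varrho^2+\sqrt d)(n/p)^{3/2}\log(2n/p)\big).$$
There are $n$ calls, and each Euler step sums at most $n$ terms. ∎

#### A.3.3 Proof of Theorem 4.3

Fix $j=\lceil1+2\gamma\rceil$. We will choose a small constant $a>0$, then a small $c\in(0,1]$ and a large $d_0$, all depending only on $j$. Put
$$N=\frac{c(d+\sigma^2)}{\varepsilon^2},\qquad \tau^2=\frac{a^2\max\{d,\sigma^2\}}{Nd}.$$
Since $\varepsilon^2\le c$, we have $N\ge d+\sigma^2$. Consequently,
$$\tau\le a,\qquad \tau^2d\ge\frac{a^2\varepsilon^2}{2c}. \tag{12}$$
By adding unused queries, we may assume the algorithm makes exactly $n=\lfloor N\rfloor$ of them.

**The random target.** Let $\Gamma=(G,\theta,\zeta_1,\dots,\zeta_n)$ have independent standard Gaussian entries. Here $G$ is a tensor of order $2j+1$, and the other components are vectors in $\mathbb R^d$. With $\chi(z)=e^{-|z|^2/2}$, define
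$$h(z)=\chi(z)\Big(a\langle G,z^{\otimes(2j+1)}\rangle+\tau\langle\theta,z\rangle|z|^{2j}\Big),\qquad V(x)=\tfrac12|x|^2+\sqrt d\,h(x/\sqrt d).$$
Then $\nabla V(x)=x+\nabla h(z)$, $\nabla^2V(x)=\mathrm I+\nabla^2h(z)/\sqrt d$, and $\nabla V(0)=0$. The oracle returns $g_t=\nabla V(x_t)+\sigma\zeta_t/\sqrt d$. For a given query point, both $g_t-x_t$ and $V(x_t)-|x_t|^2/2$ are linear in $\Gamma$. So Lemma A.5 applies.

Let $l=2j+1$. The unit sphere has a $1/(2l)$-net with at most $(5l)^d$ points. The norm $\|G\|_{\rm inj}$ is at most twice the corresponding maximum over $l$-tuples of net points, and each tuple gives a standard normal variable. A union bound, together with Markov's inequality for $|\theta|^2$, shows that
$$\mathcal E=\{\|G\|_{\rm inj}\le C\sqrt d,\ |\theta|\le C\sqrt d\}$$
has probability at least $1/2$ for a suitable $C$.

On $\mathcal E$, the polynomial in $h$ is given by a tensor of injective norm at most $Ca\sqrt d$, by (12). The factor $\chi$ dominates all powers of $|z|$. Hence
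$$\sup|\nabla h|\le\alpha\sqrt d,\qquad \sup\|\nabla^2h\|_{\rm op}\le\alpha\sqrt d,\qquad\text{with }\alpha=Ca .$$
For small $a$, we therefore have $V\in\mathcal C_d$ on $\mathcal E$.

**Directions that the queries do not see.** Fix a transcript, and write $z_t=x_t/\sqrt d$. If $\sigma^2\le d$, let $\Pi$ be the orthogonal projection onto the span of $z_1^{\otimes j},\dots,z_n^{\otimes j}$. If $\sigma^2>d$, let $\Pi=0$. Define
$$Q(z)=|z|^{2j}-|\Pi z^{\otimes j}|^2=|(\mathrm I-\Pi)z^{\otimes j}|^2 .$$
Then $0\le Q\le|z|^{2j}$ and $|\nabla Q|\le2j|z|^{2j-1}$. For $v\in\mathbb R^d$, the gradient of $\chi(z)Q(z)\langle v,z\rangle$ is $H(z)v$, where
$$H(z)=\chi Q\,\mathrm I+\nabla(\chi Q)\,z^\top .$$
The bounds on $Q$ give
$$\|\nabla(\chi Q)z^\top\|_F\le C,\qquad \|H(z)\|_{\rm op}\le C. \tag{13}$$

We now define a linear map $\Xi$ on $\mathbb R^d$ such that adding $\Xi v$ to $\Gamma$ leaves all observations unchanged.

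- If $\sigma^2\le d$, put $\Xi v=(-\frac\tau a\,v\otimes\Pi,\ v,\ 0,\dots,0)$, where $\Pi$ is viewed as a tensor of order $2j$. This changes $h$ by $\tau\chi Q\langle v,z\rangle$. The nonnegative function $Q$ vanishes at each $z_t$, so its gradient vanishes there too. Thus both the values and the gradients at the queries are unchanged. Also, $|\Xi v|^2=(1+\operatorname{rank}\Pi/N)|v|^2$.

- If $\sigma^2>d$, put $\Xi v=\big(0,\ v,\ (-\frac{\tau\sqrt d}{\sigma}H(z_t)v)_{t\le n}\big)$. This also changes $h$ by $\tau\chi Q\langle v,z\rangle$. At each query, the change in the noise cancels the change in the gradient. By (13), $|\Xi v|^2\le(1+Ca^2)|v|^2$.

For small $a$, both cases give $|v|^2\le|\Xi v|^2\le2|v|^2$. Project $\Gamma$ orthogonally onto the range of $\Xi$ and apply Lemma A.5. Conditionally on the transcript, we obtain
$$\Gamma=\Gamma'+\Xi v,\qquad v\sim\mathcal N\big(0,(\Xi^\top\Xi)^{-1}\big),\qquad (\Xi^\top\Xi)^{-1}\succeq\tfrac12\mathrm I, \tag{14}$$
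with $v$ independent of $\Gamma'$.

**A successful output is exposed to these directions.** Define
$$q=\int W\chi Q\,d\mu,\qquad q_0=\tfrac14\min_{1/2\le|z|^2\le2}W(z)\chi(z)|z|^{2j}.$$
The number $q$ is determined by the transcript, and $q_0>0$ depends only on $j$. We claim that
$$\mathcal E\cap\{\operatorname{KSD}(\mu)\le\varepsilon\}\subseteq\{q\ge q_0\}. \tag{15}$$

Suppose the event on the left occurs. If $a$, $c$ and $1/d_0$ are small, Lemma A.4(a) gives $\mu(\frac12\le|z|^2\le2)\ge\frac12$. Hence $\int W\chi|z|^{2j}d\mu\ge2q_0$. This proves (15) when $\sigma^2>d$, since then $\Pi=0$.

When $\sigma^2\le d$, we have $\varepsilon^2N/d\le2c$ and $N\le2c\,d^{1+2\gamma}\le2c\,d^j$. Since $\chi\le1$, Lemma A.4(b) gives
$$\int W\chi\,|\Pi z^{\otimes j}|^2d\mu\le C(\sqrt c+a+1/d)\le q_0$$
for small $a$, $c$ and $1/d_0$. Subtracting proves (15). We now fix $a$.

**Overall Bound.** Consider the vector
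$$Y=\int\big(\nabla_x[W(z)]-W(z)\nabla V(x)\big)\,d\mu(x).$$
For each unit vector $b$, we have $\langle b,Y\rangle=\int\mathcal A(Wb)\,d\mu$. Lemma A.3(a) with $l=0$ gives $|Y|\le C_0\operatorname{KSD}(\mu)$ for a constant $C_0$.

Condition on a transcript with $q\ge q_0$, and on $\Gamma'$. Then
$$Y=Y'-\tau\bar Hv,\qquad \bar H=\int WH\,d\mu ,$$
where $Y'$ is fixed. By (13), $\bar H=q\mathrm I+H'$ with $\|H'\|_F\le C$. At most $4C^2/q_0^2$ singular values of $H'$ exceed $q_0/2$. So, for large $d_0$, at least $d/2$ singular values of $\bar H$ are at least $q_0/2$.

By (14), $Y$ is conditionally Gaussian, and its covariance has at least $d/2$ eigenvalues that are at least $\nu:=\tau^2q_0^2/8$. A real Gaussian variable $y$ with any mean and with variance at least $\nu$ satisfies $\mathbb Ee^{-y^2/(2\nu)}\le2^{-1/2}$. Hence, conditionally,
$$\mathbb P\big(|Y|^2\le\nu d/4\big)\le e^{d/8}\,\mathbb Ee^{-|Y|^2/(2\nu)}\le e^{d/8}2^{-d/4}\le e^{-d/25}.$$
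By (12), $\nu d/4\ge a^2q_0^2\varepsilon^2/(64c)$. This is at least $C_0^2\varepsilon^2$ once $c$ is small enough. Together with (15), we get
$$\mathbb P\big(\mathcal E\cap\{\operatorname{KSD}(\mu)\le\varepsilon\}\big)\le\mathbb P\big(q\ge q_0,\ |Y|\le C_0\varepsilon\big)\le e^{-d/25}.$$

The event $\mathcal E$ depends only on $(G,\theta)$ and has probability at least $1/2$. So some fixed $(G,\theta)$ in $\mathcal E$ has success probability at most $2e^{-d/25}$, over the oracle noise and the seed. ∎

#### A.3.4 Proof of Corollary 4.1

By co-coercivity, $\mathcal C_d$ is contained in the larger class. Theorem 4.3 gives the lower bound for both classes, taking $d_0\ge50$.

On the larger class, $M^2=3d+1+\sigma^2$. Run (5) with $\delta=1$ and $n=\lceil36M^2/\varepsilon^2\rceil$. Theorem 4.2 gives $\mathbb E\operatorname{KSD}^2(\mu_n)\le6M^2/n$, so $\mathbb P(\operatorname{KSD}(\mu_n)>\varepsilon)\le1/6$. Halt with an arbitrary output if the operation count exceeds the bound of Theorem 4.2 for $p=1/6$. The resulting algorithm always runs in polynomial time, and it succeeds with probability at least $2/3$. ∎

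#### A.3.5 Proof of Theorem 5.1

For $p\ge2$ and $a,b\in\mathbb R^K$, we have (Dümbgen et al., 2010)
$$\|a+b\|_p^2\le\|a\|_p^2+2\langle J(a),b\rangle+(p-1)\|b\|_p^2 .$$
Our choice of $p$ gives $\|b\|_p^2\le e\|b\|_\infty^2$. Also, $\|a_{t+1}-a_t\|_\infty^2\le2(D+|g_{t+1}|^2)$. As in (3), the expected increase of $\|a_t\|_p^2$, given the past and $x_{t+1}=x$, is at most
$$\kappa\big(2\mathcal AU_t(x)+|\nabla V(x)|^2+\sigma^2+D\big)\le\kappa\big(2\mathcal AF_t(x)+M^2\big).$$
The field $U_t$ is $(\|J(a_t)\|_1/\kappa)$-regular. Theorem 4.1 therefore gives $\mathbb E\|a_n\|_p^2\le2\kappa nM^2$.

The vector $(n\int\mathcal A\phi_i\,d\mu_n)_{i\le K}$ differs from $a_n$ by a martingale $Z_n$, whose increments have sup norm at most $|g_t-\nabla V(x_t)|$. The same norm inequality gives $\mathbb E\|Z_n\|_p^2\le\kappa n\sigma^2/2$. By Minkowski's inequality and $\sigma\le M$, the quantity in the theorem is at most $M\sqrt{9\kappa/(2n)}$. Finally, $9\kappa/2\le18e\log K\le49\log K$. ∎

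### A.4 Proof of Technical Lemmas

#### A.4.1 Proof of Lemma A.1

The function $\Psi$ is $C^4$. So functions in the RKHS are $C^1$, and $\partial_{x_l}k(x,\cdot)$ reproduces the partial derivative $\partial_l$ at $x$ (Steinwart and Christmann, 2008, Section 4.3). This gives the first identity in (1). The second follows from $\nabla\Psi(0)=0$ and $\|\nabla_xk(x,\cdot)\|^2=D=\mathbb E|\omega|^2$.

By Cauchy–Schwarz, $|U(x)|\le\|U\|$ and $\|\nabla U(x)\|_F^2\le D\|U\|^2\le\beta^2\|U\|^2$. Finally,
$$\|\nabla_xk(x,\cdot)-\nabla_yk(y,\cdot)\|^2=\mathbb E\Big[|\omega|^2\big|e^{i\langle\omega,x\rangle}-e^{i\langle\omega,y\rangle}\big|^2\Big]\le\beta^4|x-y|^2 ,$$
which gives the Lipschitz bound on $\operatorname{div}U$. ∎

#### A.4.2 Proof of Lemma A.2

Assumption 4.2 implies $|\nabla V|^2\le L|x||\nabla V|+B$. Hence $|\nabla V(x)|\le L|x|+\sqrt B$ almost everywhere. This is at most $3u$ on $\mathbb B(R)$ and at most $3M$ on $\mathbb B(r)$. The oscillation of $V$ on $\mathbb B(r)$ is therefore at most $6Mr=12M^2/L$.

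The assumption also gives $\langle x,\nabla V(x)\rangle\ge-B/L$. Integrating along a ray, for $|y'|\ge r$,
$$V(y')\ge V(ry'/|y'|)-(B/L)\log(|y'|/r).$$
This holds on almost every ray by Fubini's theorem, and on every ray by continuity. Combining the two bounds proves the lemma. ∎

#### A.4.3 Proof of Lemma A.3

Let $k_s(x,y)=e^{-s|x-y|^2/(2d)}$ and $\rho(s)=e^{-s/2}/\sqrt{2\pi s}$. Then $k=\int_0^\infty k_s\,\rho(s)\,ds$. Write $\operatorname{KSD}_s$ for the discrepancy associated with $k_s$.

The squared KSD is the integral, against $\mu\otimes\mu$, of the Stein kernel $\langle\xi(x,\nabla V(x)),\xi(y,\nabla V(y))\rangle_{\mathcal H}$, which is linear in $k$. By (1), the Stein kernel of $k_s$ is bounded in absolute value by $(|\nabla V(x)|^2+s)^{1/2}(|\nabla V(y)|^2+s)^{1/2}$. Fubini's theorem therefore gives
$$\operatorname{KSD}^2(\mu)=\int_0^\infty\operatorname{KSD}_s^2(\mu)\,\rho(s)\,ds .$$

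The kernel $k_s$ has the feature map $x\mapsto e^{-s|z|^2/2}\big(\sqrt{s^l/l!}\,z^{\otimes l}\big)_{l\ge0}$. So the field $\phi_s(x)=e^{-s|z|^2/2}T[z^{\otimes l}]$ has norm at most $\sqrt{l!/s^l}\,\|T\|_F$ in the space associated with $k_s$. For $\phi=\int_0^2\lambda(s)\phi_s\,ds$, Cauchy–Schwarz gives
$$
\begin{aligned}
\Big|\int\mathcal A\phi\,d\mu\Big|&\le\sqrt{l!}\,\|T\|_F\int_0^2|\lambda(s)|\,s^{-l/2}\operatorname{KSD}_s(\mu)\,ds\\
&\le\sqrt{l!}\,\|T\|_F\Big(\int_0^2\frac{\lambda(s)^2}{s^l\rho(s)}\,ds\Big)^{1/2}\operatorname{KSD}(\mu).
\end{aligned}
$$

For (a), take $\lambda=\mathbf 1_{(1,2]}$. For (b), take $l=1$, $T=\mathrm I$ and $\lambda=\mathbf 1_{(0,1]}-\sqrt e\,\mathbf 1_{(1,2]}$. In (b) the last integral is finite because $1/(s\rho(s))=O(s^{-1/2})$ near zero. ∎

#### A.4.4 Proof of Lemma A.4

Put $b(z)=(\nabla V(x)-x)/\sqrt d$, so that $|b|\le\alpha$. For a field $\phi(x)=f(z)$,
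$$d^{-1/2}\mathcal A\phi=d^{-1}\operatorname{div}_zf-\langle z+b,f\rangle. \tag{16}$$

**Part (a).** Take $f(z)=\psi(t)z$, where $t=|z|^2$. The right side of (16) equals
$$-(t-1)\psi(t)+2t\psi'(t)/d-\psi(t)\langle b,z\rangle .$$
Direct integration gives
$$\psi(t)=\frac{2(1-e^{-t/2})}{t}\big(1-e^{(1-t)/2}\big),$$
extended continuously to $t=0$. Both $t\psi'(t)$ and $\sqrt t\,\psi(t)$ are bounded. Lemma A.3(b) therefore yields
$$\int(t-1)\psi(t)\,d\mu\le C(\varepsilon+\alpha+1/d).$$
The function $(t-1)\psi(t)$ is continuous and nonnegative on $[0,\infty)$. It vanishes only at $t=1$ and tends to $2$ at infinity. So it is bounded below by a positive constant outside $[\frac12,2]$, and (a) follows from Markov's inequality.

**Part (b).** View $\Pi$ as a tensor of order $2j$, and let $T_j$ be its symmetrization. Then $\|T_j\|_{\rm inj}\le1$ and $\|T_j\|_F\le\sqrt N$. For $l=j,\dots,1$, define the symmetric tensor
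$$T_{l-1}=\frac1d\sum_{i=1}^dT_l(e_i,e_i,\cdot,\dots,\cdot)$$
of order $2l-2$, where $e_1,\dots,e_d$ is the standard basis. The triangle inequality gives $\|T_{l-1}\|_{\rm inj}\le1$. Cauchy–Schwarz gives $\|T_{l-1}\|_F\le\|T_l\|_F/\sqrt d$.

Let $P_l(z)=\langle T_l,z^{\otimes2l}\rangle$ and $I_l=\int WP_l\,d\mu$. The integral to be bounded is $I_j$. Since $W\le1$, we have $|I_0|\le|T_0|\le\sqrt{N/d^j}$.

For $1\le l\le j$, take $f=W\,T_l[z^{\otimes(2l-1)}]$. By the symmetry of $T_l$,
$$\langle z,f\rangle=WP_l,\qquad \operatorname{div}_zf=(2l-1)\,d\,WP_{l-1}+\big\langle\nabla W,T_l[z^{\otimes(2l-1)}]\big\rangle .$$
We have $|T_l[z^{\otimes(2l-1)}]|\le|z|^{2l-1}$ and $(W+|\nabla W|)\,|z|^{2l-1}\le C$. So the right side of (16) differs from $(2l-1)WP_{l-1}-WP_l$ by at most $C(\alpha+1/d)$. Lemma A.3(a) now gives
$$|I_l|\le(2l-1)|I_{l-1}|+C\big(\varepsilon\sqrt{N/d}+\alpha+1/d\big).$$
Applying this for $l=1,\dots,j$ proves (b). ∎

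#### A.4.5 Proof of Lemma A.5

Let $E_t=\bigcap_{i\le t}\ker A_i$, with $E_0$ the whole space. We argue by induction on $t$. Given the seed and the first $t-1$ observations, $A_t$ is fixed, and $\Gamma$ is a fixed vector in $E_{t-1}^\perp$ plus a standard Gaussian vector in $E_{t-1}$. Observing $A_t\Gamma$ is equivalent to observing the projection of this Gaussian vector onto $E_{t-1}\cap E_t^\perp$. Its projection onto $E_t$ is independent of that observation and is standard Gaussian in $E_t$. ∎
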